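# Easy Targets for (Distribution Specific) Learning with Certainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Schuurmans and Greiner introduced a sequential learner that knows the domain distribution and stops only when it is *certain* that its hypothesis has error at most ε. Its sample size depends on the target. For a class of VC dimension d, the expected sample size is O((d/ε) log(1/ε)), and some targets do require the logarithm. We ask whether a concept space can consist entirely of such targets.

It cannot. For every class of VC dimension d, every distribution and every ε, some target is learned with certainty from O(d/ε) examples on average. Indeed, every concept lies within ε ln(e/ε) of such a target. Neither order can be improved in general. If the symmetries of the space act transitively on the concepts, the O(d/ε) bound holds for all targets, and every consistent learner attains the optimal PAC bound. In general, however, the easy targets must change with ε: we construct a space of bounded VC dimension in which no single target has expected sample size O(1/ε) as ε → 0.

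## 1 Introduction

A learner that knows the domain distribution can measure the distances between the concepts that are still consistent with its data. Schuurmans and Greiner (1997) turned this into a procedure S, which draws examples until one hypothesis is within ε of all the survivors. Procedure S never errs, and they show that no other learner with this guarantee has a smaller expected sample size. They evaluate S at the *hardest* target in the class, although their first example already shows that it stops sooner on some targets than on others.

**The question:** How fast is S on the *easiest* target?

For a class of VC dimension d, the bound of Blumer et al. (1989) gives O((d/ε) log(1/ε)) examples for every target. A logarithm is needed when the target has many rivals that must be eliminated separately (Haussler, Littlestone and Warmuth, 1994; Auer and Ortner, 2007). One might try to give each rival many rivals of its own, and so make every target hard. We prove that, at any one accuracy, this is impossible.

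**Earlier work:** Three lines of research come close to this question.

1. The logarithm can be removed from PAC bounds by choosing the hypothesis well (Hanneke, 2016a; Bousquet et al., 2020), or by drawing the target and the hypothesis from a common prior (Haussler, Kearns and Schapire, 1994). These results control one hypothesis. Certainty requires control of *all* consistent concepts.

2. Target dependent bounds for all consistent concepts replace the 1/ε inside the logarithm by a local quantity, such as the disagreement coefficient (Giné and Koltchinskii, 2006; Hanneke, 2016b). They do not assert that an easy target exists. For example, among 1/ε singletons under the uniform distribution, every target has disagreement coefficient of order 1/ε. The logarithm has also been removed for particular spaces, notably homogeneous halfspaces under uniform and isotropic log-concave distributions (Long, 2003; Balcan and Long, 2013).

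3. Simon and Zilles (2015) asked the analogous question for a *teacher*, who selects examples to identify the target exactly. There the easiest concept of a finite class needs O(d²) examples (Hu et al., 2017). A matching lower bound was recently proved (Benevides et al., 2026; see also arXiv:2612.20212 and arXiv:2612.23478).

For random examples, we know of no earlier general bound for the easiest target that improves on the worst case one. Our bound has no logarithm and, unlike the teaching bound, is linear in d.

**Overview:** Section 2 sets up the model, and Section 3 uses two examples to show what can be hoped for. Section 4 proves that easy targets exist near every concept. Its main step is an amortized form of the ε-net theorem: when each of many consistent learners is trained by its predecessor, the logarithm is paid only once. Section 5 applies this to symmetric spaces. Section 6 constructs a space in which no target stays easy as ε decreases, and Section 7 concludes.

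## 2 Distribution specific learning with certainty

A *concept space* (C, P) consists of a probability distribution P on a domain X and a nonempty class C of measurable subsets of X.[^1] The distance between two sets is $d_P(a,b)=P(a\triangle b)$. Throughout, C has VC dimension at most d, where d ≥ 1.

[^1]: We assume the usual measurability conditions of VC theory, which hold automatically if X or C is countable. The operator in Section 4 can be defined with outer expectation, since we use only its monotonicity, subadditivity and positive homogeneity.

For a target c, let $V_n(c)$ be the set of concepts in C that agree with c on n independent random points. The error of the worst consistent concept is

$$W_n(c)=\sup\{d_P(c,c') : c'\in V_n(c)\}.$$

> **Procedure S** (C, P, ε)
>
> - After each example, test whether some set h ⊆ X is within ε of every consistent concept in C.
> - At the first success, stop and output h.

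*Figure 1: The procedure of Schuurmans and Greiner.*

Write $T_\epsilon(c)$ for the number of examples that S draws when the target is c. We use three elementary facts about it. First, if $W_n(c)\le\epsilon$ then $T_\epsilon(c)\le n$, because h = c passes the test. Second, S cannot stop while two consistent concepts are more than 2ε apart. Third,

$$\Pr(T_\epsilon(c)>n)\le \tfrac12 \quad\Longrightarrow\quad \mathrm E\,T_\epsilon(c)\le 2n. \tag{1}$$

To see (1), split the sample into independent blocks of n examples. Procedure S has stopped once any single block would have stopped it.

Besides Sauer's lemma, we need two published results.

**Packing bound** (Haussler, 1995). *Let 0 < η ≤ 1. Under any distribution, a family of VC dimension at most d whose members are pairwise more than η apart has at most $e(d+1)(2e/\eta)^d$ members.*

**Double sample bound** (Vapnik and Chervonenkis, 1971; Blumer et al., 1989). *Let Q be the expected number of traces of a family of sets on 2n random points. If nz ≥ 8, then the probability that n random points miss some member of measure greater than z is at most $2Q\,2^{-nz/2}$.*

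The second bound is often quoted with the maximum number of traces, but the same proof gives the expectation. A second sample hits the missed set at least nz/2 times with probability at least 1/2. One then conditions on the 2n points and takes a union bound over their traces under a random permutation.

## 3 Two simple examples

We first observe that order d/ε is the best possible bound for the easiest target.

**Proposition 1** *Let P be uniform on [0,d], and let C consist of the sets $\bigcup_{i=1}^d [i-1,x_i]$ with $i-1<x_i<i$. This class has VC dimension d. For ε < 1/16, every target has $\mathrm E\,T_\epsilon(c)\ge d/(48\epsilon)$.*

*Proof.* The class is a product of d threshold classes, so its VC dimension is d. Next to each endpoint $x_i$, choose an interval of length 8ε inside (i−1,i). Let $t=\lfloor d/(32\epsilon)\rfloor$. On average, at most d/4 of the first t examples fall in these intervals, so with probability at least 2/3 fewer than 3d/4 do. In that case more than d/4 of the intervals are empty. Moving the endpoints across the empty intervals gives a consistent concept more than 2ε from c. Hence $\mathrm E\,T_\epsilon(c)\ge\frac23(t+1)$. ∎

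The standard obstacle to attaining this order is coupon collecting. We record a version that allows the rivals to overlap slightly.

**Definition 1** *A concept c has a D-flower of size w > 0 if there are concepts $c_1,\dots,c_D\in C$, disjoint sets $A_1,\dots,A_D$ of measure w (the petals), and a set Z of measure at most w/D (the kernel), such that*

$$A_a\subseteq c\triangle c_a\subseteq A_a\cup Z\qquad\text{for every }a.$$

**Lemma 1** *If c has a D-flower of size w, with D ≥ 5, then for ε = w/3 we have $\mathrm E\,T_\epsilon(c)\ge (\ln D)/(12\epsilon)$.*

*Proof.* Procedure S cannot stop until the sample has hit the kernel or every petal. Suppose that the kernel and exactly r ≥ 1 petals have not been hit. The expected wait for a point in their union is at least 1/(2rw), and this point lies in the kernel with probability at most 1/(rD). Since $\sum_{r\le D}1/(rD)\le 1/2$, each of the stages r = D, …, 1 is reached with probability at least 1/2. Thus $\mathrm E\,T_\epsilon(c)\ge\sum_{r\le D}1/(4rw)\ge(\ln D)/(4w)$. ∎

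For the second example, let X be the edge set of a complete D-ary tree of depth L ≥ 1, with D ≥ 5. Let P be uniform, and let C consist of the paths that start at the root, including the empty path. This class has VC dimension 1.

**Proposition 2** *In this space, with ε = 1/(3|X|), every target at distance less than $\epsilon\ln(1/\epsilon)/\ln D$ from the empty path has $\mathrm E\,T_\epsilon(c)\ge(\ln D)/(12\epsilon)$.*

*Proof.* A path that does not end at a leaf has a D-flower of size 1/|X|, given by its one-edge extensions. A path that ends at a leaf is at distance 3εL from the empty path. Since $1/\epsilon\le 6D^L\le D^{3L}$, this distance is at least $\epsilon\ln(1/\epsilon)/\ln D$. ∎

So for any fixed constant A, a whole ball of radius Ω(ε log(1/ε)) can consist of targets that need more than A/ε examples. Yet the leaves are easy, since a path to a leaf is identified as soon as its last edge is seen. We now show that every space has targets that play the role of leaves.

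## 4 Easy targets: General theory

**Theorem 1** *Let (C, P) have VC dimension at most d, and let 0 < ε ≤ 1. For every $c_0\in C$ there is a target $c\in C$ with*

$$d_P(c,c_0)\le\epsilon\ln(e/\epsilon)\qquad\text{and}\qquad \mathrm E\,T_\epsilon(c)\le 5000\,d/\epsilon .$$

By Propositions 1 and 2, neither order can be improved in general. We have not optimized the constants.

In the tree, one reaches an easy target by repeatedly replacing the target with a surviving rival. We study the same process in an arbitrary space. It is an adversarial form of iterated learning (Griffiths and Kalish, 2007). Fix n ≥ 1 and put

$$M=\Big(82\big(1+\tfrac{n}{12d}\big)\Big)^d .$$

**Theorem 2** *Let $c_0\in C$. For t = 1, …, k, draw n fresh examples labeled by $c_{t-1}$, and let $c_t\in C$ be any concept consistent with them, chosen with full knowledge of the past. Then*

$$\mathrm E\exp\Big(\frac n{24}\sum_{t=1}^k d_P(c_{t-1},c_t)\Big)\le M e^{46dk}.$$

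By Jensen's inequality, the expected sum of the k errors is $O\big(\frac dn(k+\log(2+\frac nd))\big)$. Applying the usual bound to each generation separately would multiply k by the logarithm.

**Notation:** Rescale measure and distance by

$$\|A\|=\frac{n}{12d}P(A),\qquad \rho(a,b)=\|a\triangle b\|.$$

For μ ≥ 0 and a bounded function φ ≥ 0 on C, define

$$K_\mu\varphi(c)=\mathrm E\sup_{c'\in V_n(c)} e^{\mu d\rho(c,c')}\varphi(c').$$

This operator and its powers are monotone, subadditive and positively homogeneous in φ, and nondecreasing in μ.

For θ ≥ 0 and any measurable set g, the triangle inequality gives $K_\mu[e^{\theta d\rho(g,\cdot)}\varphi]\le e^{\theta d\rho(g,\cdot)}K_{\mu+\theta}\varphi$. Iterating this and taking g = c yields

$$K_\mu^k\big[e^{\theta d\rho(c,\cdot)}\varphi\big](c)\le K_{\mu+\theta}^k\varphi(c). \tag{2}$$

We test the operator on the functions $\psi_h=e^{-d\rho(\cdot,h)}$, where h is any measurable set. If $A=c\triangle c'$ and $R=c\triangle h$, then $c'\triangle h=A\triangle R$, and so

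$$\frac{\psi_h(c')}{\psi_h(c)}=\exp\big(2d\|A\cap R\|-d\|A\|\big). \tag{3}$$

Let $\mathcal H(k,\mu,B)$ denote the assertion that

$$K_\mu^k\psi_h(c)\le\big(B(1+\rho(c,h))\big)^d\,\psi_h(c)\qquad\text{for all }c\in C\text{ and all measurable }h.$$

Informally, this says that a chain of learners can accumulate much error only by moving away from h. We prove it for one generation and then repeatedly double k.

**Lemma 2** *For every c ∈ C and measurable R, there is a family $\mathcal Y$ of at most $(30(1+\|R\|))^d$ sets such that, for every c′ ∈ C, some $Y\in\mathcal Y$ satisfies $\rho\big((c\triangle c')\cap R,\,Y\big)\le1$.*

*Proof.* If ‖R‖ ≤ 1, take $\mathcal Y=\{\emptyset\}$. Otherwise, take a maximal collection of the sets $(c\triangle c')\cap R$ whose pairwise ρ-distances exceed 1. These sets form a family of VC dimension at most d. The packing bound for P(· | R), with η = 1/‖R‖, bounds their number by $e(d+1)(2e\|R\|)^d\le(4e^2\|R\|)^d$. Finally, $4e^2<30$. ∎

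**Lemma 3** *$\mathcal H(1,1,2^{11})$ holds.*

*Proof.* Let $R=c\triangle h$ and r = ‖R‖, and put

$$\xi=\sup_{c'\in V_n(c)}P\big((c\triangle c')\cap R\big).$$

By (3), $K_1\psi_h(c)=\psi_h(c)\,\mathrm E\,e^{n\xi/6}$.

Apply the double sample bound to the sets $(c\triangle c')\cap R$. Their traces involve only the points that fall in R. Since 2nP(R) = 24dr, Sauer's lemma gives

$$1\le Q\le\sum_{i=0}^{d}\binom{2n}{i}P(R)^i\le\sum_{i=0}^{d}\frac{(24dr)^i}{i!}\le\big(24e(1+r)\big)^d .$$

We obtain $\Pr(\xi>z)\le16Qe^{-nz/3}$ for all z ≥ 0, because the right side exceeds 1 when nz < 8. Integrating this tail gives

$$\mathrm E\,e^{n\xi/6}\le1+16Q\le17Q\le\big(2^{11}(1+r)\big)^d. \qquad ∎$$

**Lemma 4** *If 0 < θ ≤ 1 and μ ≥ 2θ, then $\mathcal H(k,\mu,B)$ implies $\mathcal H(2k,\ \mu-2\theta,\ 2^{10}B^2/\theta^3)$.*

*Proof.* We use the inequality $1+s\le e^{\theta s}/\theta$, valid for s ≥ 0. Fix c and h, and let $R=c\triangle h$ and r = ‖R‖.

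*Step 1: Composing two runs.* For every c′,

$$1+\rho(c',h)\le(1+r)(1+\rho(c,c'))\le(1+r)e^{\theta\rho(c,c')}/\theta .$$

The hypothesis therefore gives

$$K_{\mu-\theta}^k\psi_h(c')\le\big(B(1+r)/\theta\big)^d e^{\theta d\rho(c,c')}\psi_h(c').$$

Apply $K_{\mu-\theta}^k$ to both sides and evaluate at c. By (2) and a second use of the hypothesis,

$$K_{\mu-\theta}^{2k}\psi_h(c)\le\big(B^2(1+\rho(c,h))^2/\theta\big)^d\psi_h(c). \tag{4}$$

This holds for all c and h. The dependence on ρ(c,h) has been squared, and the next step undoes this.

*Step 2: Replacing h by a nearer set.* Only the part of R that the chain ends up changing matters, and Lemma 2 lets us guess that part. Take $\mathcal Y$ from the lemma, and set $h_Y=c\triangle Y$, so that $\rho(c,h_Y)=\|Y\|$.

Given c′, put $A=c\triangle c'$ and choose $Y\in\mathcal Y$ with ρ(A∩R, Y) ≤ 1. Then

$$\|A\cap R\|\le\|A\cap Y\|+1,\qquad (1+\|Y\|)^2\le(2+\|A\|)^2\le4\theta^{-2}e^{\theta\|A\|}.$$

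Use (3) for both h and $h_Y$, and then add the nonnegative terms for the other members of $\mathcal Y$. For every c′ this gives

$$\frac{\psi_h(c')}{\psi_h(c)}\le\Big(\frac{4e^2}{\theta^2}\Big)^d\sum_{Y\in\mathcal Y}\frac{e^{\theta d\rho(c,c')}\,\psi_{h_Y}(c')}{(1+\|Y\|)^{2d}\,\psi_{h_Y}(c)} .$$

Apply $K_{\mu-2\theta}^{2k}$ in the variable c′ and evaluate at c. By (2), and by (4) for $h_Y$, each term of the sum contributes at most $(B^2/\theta)^d$. Hence

$$\frac{K_{\mu-2\theta}^{2k}\psi_h(c)}{\psi_h(c)}\le\Big(\frac{120e^2B^2(1+r)}{\theta^3}\Big)^d .$$

Since $120e^2<2^{10}$, the lemma follows. ∎

*Proof of Theorem 2.* Start from Lemma 3 and apply Lemma 4 with $\theta=2^{-j-3}$ for j = 0, 1, 2, …. This gives $\mathcal H(2^j,\ \frac12+2^{-j-1},\ 2^{b_j})$, where

$$b_0=11,\qquad b_{j+1}=2b_j+3j+19.$$

The solution is $b_j=33\cdot2^j-3j-22$.

Write $K=K_{1/2}$. The weight in this operator is $e^{n\,d_P(c,c')/24}$. Since $(1+r)e^{-r}\le1$, we have $K^{2^j}\psi_h\le2^{33d2^j}$ for every h.

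Lemma 2 with R = X provides at most $(30(1+\|X\|))^d$ sets h such that every concept is within ρ-distance 1 of one of them. Thus $1\le e^d\sum_h\psi_h$ on C. Since 30e < 82, it follows that $K^{2^j}1\le M\,2^{33d2^j}$.

Because K1 ≥ 1, the functions $K^k1$ are nondecreasing in k. Rounding k up to a power of two, and using $2^{66}<e^{46}$, we get

$$K^k1\le Me^{46dk}\qquad\text{for all }k\ge0. \tag{5}$$

Finally, by conditioning on one generation at a time, starting from the last, the expectation in the theorem is at most $K^k1(c_0)$. ∎

Inequality (5) already shows that $K1(c)=\mathrm E\,e^{nW_n(c)/24}$ cannot be large at every c. To find an easy target near a prescribed concept, we turn (5) into a potential and minimize it with a distance penalty, as in Ekeland's variational principle (Ekeland, 1974).

**Proposition 3** *For every n ≥ 1 and $c_0\in C$, there is a c ∈ C with*

$$d_P(c,c_0)\le\frac{48}{n}\ln(4M)\qquad\text{and}\qquad \mathrm E\,e^{nW_n(c)/48}\le e^{48d}.$$

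*Proof.* Let $\Phi=\sum_{k\ge0}e^{-47dk}K^k1$. By (5), the series converges uniformly and 1 ≤ Φ ≤ 2M. Subadditivity and uniform convergence give $K\Phi\le e^{47d}\Phi$.

Put $F(c)=\Phi(c)\,e^{n\,d_P(c,c_0)/48}$, and choose c with F(c) ≤ 2 inf F. Then $F(c)\le2F(c_0)\le4M$, which gives the distance bound. Moreover, by the triangle inequality, every c′ satisfies

$$\Phi(c')\ge\tfrac12\Phi(c)\,e^{-n\,d_P(c,c')/48}.$$

Consequently

$$e^{47d}\Phi(c)\ge K\Phi(c)\ge\tfrac12\Phi(c)\,\mathrm E\,e^{nW_n(c)/48}.$$

The claim follows since $2e^{47d}\le e^{48d}$. ∎

*Proof of Theorem 1.* Apply Proposition 3 with $n=n_\epsilon=\lceil2352d/\epsilon\rceil$, so that nε/48 ≥ 49d. By Markov's inequality,

$$\Pr(T_\epsilon(c)>n_\epsilon)\le\Pr(W_{n_\epsilon}(c)>\epsilon)\le e^{-d}<\tfrac12. \tag{6}$$

By (1), $\mathrm E\,T_\epsilon(c)\le2n_\epsilon\le5000d/\epsilon$.

For the distance, note that 1 + n/(12d) ≤ 198/ε, so $4M\le(e^{12}/\epsilon)^d$. Therefore

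$$d_P(c,c_0)\le\frac{\epsilon}{49}\Big(12+\ln\frac1\epsilon\Big)\le\epsilon\ln\frac e\epsilon. \qquad ∎$$

## 5 Symmetry: Bounding the worst case

When all targets look alike, the easiest target is also the hardest.

**Definition 2** *A space (C, P) is* symmetric *if, for all c, c′ ∈ C, some bimeasurable bijection of X preserves P, maps C onto itself, and takes c to c′.*

**Theorem 3** *Let (C, P) be symmetric with VC dimension at most d, and let 0 < ε, δ < 1. If*

$$n\ge\frac{24}{\epsilon}\Big(46d+\ln\frac1\delta\Big), \tag{7}$$

*then $\Pr(W_n(c)>\epsilon)\le\delta$ for every target c. Moreover, $\mathrm E\,T_\epsilon(c)\le2300\,d/\epsilon$ for every target c.*

*Proof.* By symmetry, $K1(c)=\mathrm E\,e^{nW_n(c)/24}$ is a constant κ that does not depend on c. Hence $K^k1=\kappa^k$, and letting k → ∞ in (5) gives $\kappa\le e^{46d}$. Markov's inequality proves the first claim. The second follows from (1) on taking δ = 1/2. ∎

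In a symmetric space, then, *every* learner that returns a consistent concept of C attains O((d + log(1/δ))/ε), the optimal PAC order for VC dimension d. Likewise, S can be truncated at the sample size (7) and still PAC-learns.

The theorem applies to the rotations of any fixed set under a rotation invariant distribution, and to the translates of any fixed set in a compact group under Haar measure, whenever the resulting class has finite VC dimension. It also applies to the copies of a fixed graph in a complete graph, with uniformly random edges as examples. The bound of Long (2003) for homogeneous halfspaces on the sphere is a special case, up to constants.

## 6 Changing the accuracy: No target need stay easy

The target in Theorem 1 depends on ε. In a complete space, a generic target is easy at infinitely many accuracies.

**Proposition 4** *If C has VC dimension at most d and is complete under $d_P$, then a dense $G_\delta$ set of targets satisfies $\liminf_{\epsilon\to0}\epsilon\,\mathrm E\,T_\epsilon(c)\le5000d$.*

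*Proof.* Let $O_\epsilon=\{c:\Pr(T_\epsilon(c)>n_\epsilon)<1/2\}$. This set is open, because two targets at distance η label $n_\epsilon$ examples differently with probability at most $n_\epsilon\eta$. By (6), it comes within ε ln(e/ε) of every concept. Thus $\bigcup_{\epsilon<1/k}O_\epsilon$ is open and dense for every k. Now apply Baire's theorem and (1). ∎

One might expect some target to be easy at *all* small accuracies. This is false.

**Theorem 4** *There is a concept space with a countable domain and VC dimension at most 86 in which every target satisfies*

$$\limsup_{\epsilon\to0}\ \epsilon\,\mathrm E\,T_\epsilon(c)=\infty .$$

The main task is to build, for each D ≥ 5, a finite space in which every concept has a D-flower. In the tree of Section 3, flowers run out when the path reaches a leaf. We will then *erase* the path, almost entirely by steps that are themselves petals of flowers, of many different sizes. The few remaining steps will serve as kernels while a new path grows in a second tree.

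**Sweeping a grid:** We first specify the order of erasure. Set

$$q=2D^2,\qquad m=2Dq^3,\qquad L=q-D,\qquad N_j=m^{L-j}\quad(0\le j\le L).$$

Let $\Gamma=\{1,\dots,q\}\times\{0,\dots,N_0-1\}$. This grid has q columns and $N=qN_0$ cells.

We define a tree of *slabs*. A slab s of level j has an affine function $\lambda_s$, a set of j *used* columns, and the cells

$$[s]=\{(i,y):1\le i\le q,\ \ \lambda_s(i)\le y<\lambda_s(i)+N_j\}.$$

The root has level 0 and λ = 0. A slab s of level j < L has a child (s,a,t) for each unused column a and each integer t with $0\le t<m-q^2$. In this child, column a becomes used and

$$\lambda_{(s,a,t)}(i)=\lambda_s(i)+(t+ai)N_{j+1}. \tag{8}$$

Since 0 ≤ t + ai ≤ m − 1, the cells of a child lie inside [s].

Put U(root) = ∅, and let U(s,a,t) be U(s) together with column a of [s]. The set *swept* at s is

$$G(s)=\{(i,y)\in\Gamma:y<\lambda_s(i)\}\ \cup\ U(s).$$

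Because the slabs are nested, G(s) is an initial segment of each column, and it grows when we pass to a child.

A *sweep* starts at the root and makes two kinds of move.

- **Free move.** From a slab s of level less than L, go to (s,a,0) for any unused a.
- **Forced move.** From a slab of level L, find the deepest slab (s,a,t) among it and its ancestors for which (s,a,t+1) exists, and go to (s,a,t+1). If there is none, the sweep ends, and all of Γ is declared swept.

**Lemma 5**

*(a) At a slab of level j < L there are at least D free moves. There are disjoint sets $A_a$ of $N_j$ cells, and a set Z of at most $N_j/D$ cells, such that move a adds all of $A_a$ to the swept set and adds nothing outside $A_a\cup Z$.*

*(b) Each forced move strictly enlarges the swept set. In any sweep, the forced moves add at most N/D cells in total.*

*(c) The sets G(s) have at most $k^7$ traces on any k ≥ 2 cells in distinct columns.*

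*Proof.* (a) There are q − j > D unused columns. For each of them, let $A_a$ be column a of [s], which is disjoint from G(s). Let Z consist of the lowest $q^2N_{j+1}$ cells in each column of [s]. Then $|Z|=q^3N_j/m\le N_j/D$, and the claim follows from (8).

(b) Let $s_0,\dots,s_L$ be the path from the root to the current slab. Let $s_j$ be the slab found by the forced move, taking j = 0 if the sweep ends. The new swept set is $G(s_j)\cup[s_j]$, and

$$G(s_j)\subseteq G(s_L)\subseteq G(s_j)\cup[s_j].$$

So the move adds exactly $[s_j]\setminus G(s_L)$.

Inside $[s_L]$ it adds D cells, one in each unused column. Every other added cell lies in $[s_{l-1}]$ and above $[s_l]$, for some l with j < l ≤ L. For such l, the slab $s_l$ has $t=m-q^2-1$, so there are at most $q^3N_l$ of these cells. Charge them to $s_{l-1}$.

A slab is charged at most once, since the sweep then leaves it and its descendants for good. A sweep visits at most $m^l$ slabs of level l. The total is therefore at most

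$$Dm^L+\sum_{l=1}^Lm^{l-1}q^3N_l\le N\Big(\frac Dq+\frac{q^3}m\Big)=\frac ND .$$

(c) If a child of s contains two given cells in columns i ≠ i′, then those cells determine t + ai and t + ai′, and hence determine a and t. So the slabs containing a given pair of such cells form a single chain. The sets U increase along this chain, so they have at most k + 1 traces on the k cells.

For any slab s, let $s^*$ be the deepest among s and its ancestors that contains at least two of the k cells. There are at most $\binom k2(k+1)\le k^3$ possible traces of $U(s^*)$. If $s\ne s^*$, then $U(s)\setminus U(s^*)$ lies in the union of one column and the child of $s^*$ that leads to s. It therefore contains at most two of the k cells, which leaves at most $k^2$ possibilities.

Finally, the sets $\{(i,y):y<\alpha+\beta i\}$ have VC dimension at most 2, so they have at most $k^2$ traces. Multiplying the three counts gives $k^7$. ∎

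**Closing the cycle:** We now let two trees take turns.

**Proposition 5** *For each D ≥ 5 there is a finite space, with the uniform distribution and VC dimension at most 86, that contains the empty concept and in which every concept has a D-flower.*

*Proof.* The domain is the edge set of two disjoint complete D-ary trees of depth N. Assign the cells of Γ bijectively to the depths 1, …, N, in such a way that within each column higher cells get smaller depths. Label each edge by the cell assigned to its depth. For a vertex v and a set G ⊆ Γ, let π(v,G) consist of the edges on the path from the root to v whose labels are not in G. Write π(v) = π(v,∅).

Consider the following process. Choose a leaf u of either tree, let v be the root of the other tree, and run a sweep. Whenever a forced move adds f cells, move v downward by Df edges along any path. By Lemma 5(b), there is always room to do so. When the sweep is at s, the current concept is

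$$\pi(u,G(s))\cup\pi(v).$$

Thus the process starts at π(u) and ends at some π(v). Let C consist of all concepts that can occur in this process, together with π(v) for every vertex v of either tree.

*Flowers.* If v is not a leaf, the one-edge extensions of π(v) give it a D-flower. Every other concept occurs at some slab s in a run of the process. If s has level less than L, then D of its free moves give a flower, by Lemma 5(a). If s has level L, take as kernel the f ≥ 1 edges erased by the forced move. As petals, take D paths of length Df that leave v through its D different children.

*VC dimension.* The part of any concept that lies in one tree has the form π(v,G(s)). Suppose that k ≥ 2 edges of one tree are shattered. Some concept contains them all, so they lie on one path from the root.

If two of these edges had labels in the same column, then any concept containing the deeper edge would contain the other, since G(s) is an initial segment of that column. So their labels lie in distinct columns.

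The paths π(v) have at most k + 1 traces on these edges. By Lemma 5(c), $2^k\le(k+1)k^7$. This fails for k = 44, so a shattered set has at most 43 edges in each tree. ∎

*Proof of Theorem 4.* For k ≥ 1, let $C_k$ be the class of Proposition 5 with D = 2(k+4), and let $X_k$ be its domain. Layer k of the new domain has a separate copy of $X_k$ for each sequence in $C_1\times\dots\times C_{k-1}$. Give each point of layer k the same probability $p_k>0$. Let these probabilities decrease so quickly that all layers beyond k have total measure at most $p_k/(2(k+4))$.

The concepts correspond to infinite sequences $(c_1,c_2,\dots)$ with $c_k\in C_k$. In layer k, such a concept consists of the set $c_k$, placed in the copy indexed by $(c_1,\dots,c_{k-1})$.

If a concept contains a given point of layer k, then it is determined on all earlier layers, and it is empty on all other copies in layer k. A shattered set therefore lies within one copy, and the VC dimension is at most 86.

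Now fix a target and a layer k. The 2(k+4)-flower of $c_k$ gives petals of some measure $w_k\ge p_k$. Its rivals are obtained by changing the k-th term of the sequence. This also affects later layers, so we add all of those layers to the kernel. The kernel then has measure at most $w_k/(k+4)$, and keeping k + 4 of the petals gives a (k+4)-flower.

By Lemma 1, at $\epsilon_k=w_k/3$ we have

$$\epsilon_k\,\mathrm E\,T_{\epsilon_k}(c)\ge\tfrac1{12}\ln(k+4).$$

Since $w_k$ is at most the measure of layer k, we also have $\epsilon_k\to0$. ∎

**Note 1** *There is no conflict with Theorem 1, because the flowers in Proposition 5 have different sizes. Indeed, for large D, Theorem 1 and Lemma 1 show that they must.*

## 7 Conclusions

At any fixed accuracy, a space of VC dimension d has targets that are learned with certainty from O(d/ε) examples on average, and these targets form an ε ln(e/ε)-cover of the space. The reason is that a chain of consistent learners pays the logarithm of the ε-net theorem only once. The accuracy must be fixed first: a single target need not attain this rate for all ε.

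Schuurmans and Greiner asked for a structural description of the worst case sample size of S. Theorem 3 gives a bound with no logarithm for symmetric spaces, but we do not characterize the worst case in general. Our constants are large, so the improvement is in the order of growth, and we have not considered the computational cost of the stopping test.

Two questions remain. One is the best constant in Theorem 1. The other is how quickly $\epsilon\,\mathrm E\,T_\epsilon(c)$ can be forced to grow, along some sequence of accuracies, for every target of a space. Theorem 4 shows that it can be unbounded, while the classical bound limits it to O(d log(1/ε)).
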